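# Cooling in the Max K-Armed Bandit: The Limits of Horizon-Free Boltzmann Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Cicirello and Smith introduced the Max K-Armed Bandit and proposed Boltzmann exploration with a falling temperature, in order to favor the best arm at a double exponential rate. We ask how far this design can be improved. We allow any score computed from an arm's own rewards and any fixed nonincreasing temperature schedule, neither depending on the horizon N. The arms are unit-scale Gumbel, with a unique best arm.

With two arms, one such policy has loss at most $(\ln N)^{\omega(N)}/N$ on every instance for large N, where $\omega$ diverges as slowly as we please. With three or more arms, none has loss $O(f(N)/N)$ on every instance if $f$ is a polylogarithm, or even a fractional iterate of the logarithm. On a ladder of $k\ge3$ instances with three or more arms, the best number of logarithms that can be guaranteed lies between $2/(k+2)$ and $2/(k-2)$. The two logarithms of a double exponential must therefore be shared by the whole ladder.

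## Introduction

In the *Max K-Armed Bandit*, trials are divided among K arms and only the largest reward counts. Cicirello and Smith (2005) posed the problem as a model for choosing among randomized search heuristics. Adapting the analysis of Holland (1975), they argued that trials of the observed best arm should grow double exponentially in the trials of the others. Their strategy gives each arm a score, samples from the Boltzmann distribution of the scores, and lowers the temperature exponentially. Later work developed other algorithms for the problem (Streeter & Smith 2006; Carpentier & Valko 2014; Baudry, Russac, & Kaufmann 2022).

The original strategy leaves two things to the designer, the score and the cooling schedule. This paper optimizes over both. A score may contain a confidence bonus, may depend on the order of the rewards, and need not estimate anything.

We measure a policy by its *order*. This is roughly the number of logarithms, possibly fractional, that take N down to N times the loss. Holland's exponential allocation corresponds to order 1, and double exponential allocation to order 2. For horizon-free policies and unit-scale Gumbel arms, we prove three results:

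1. With two arms, cooling can attain order 1 on every instance, which is the best order any policy can guarantee.
2. With three or more arms, no score and schedule guarantee a fixed positive order. On a ladder of $k\ge3$ instances, some instance has order at most $2/(k-2)$.
3. The constant 2 is sharp. With a new score, Cicirello and Smith's own schedule attains any order below $2/(k+2)$ on the whole ladder.

The instances in the second result have K−1 identical inferior arms. This is the configuration that Cicirello and Smith reduce to two arms by merging the inferior arms. For their class of strategies, the two cases behave very differently.

## Earlier Analyses: Boltzmann Exploration and Local Indices

Cesa-Bianchi et al. (2017) showed that monotone Boltzmann schedules explore too long or commit too early in the classic bandit. Their scores are empirical means, and they trace the failure to the neglect of uncertainty. Their remedies use a non-monotone schedule or a separate temperature for each arm. Their lower bounds do not address whether a better score would be enough.

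The closest work is that of Gore and Kalyanakrishnan (2026). They study indices that depend only on an arm's own history and change only when that arm is pulled. They show that the allocation rates of such policies must be closed under composition, which rules out polylogarithmic regret. They also exhibit policies with rates between polylogarithmic and polynomial. Composition of rates as an obstruction is their idea. They observe that optimal policies escape it by using global information, such as the time, or by resampling every arm at every round.

A cooled Boltzmann policy does both. It reads the time through its temperature, and it randomizes afresh at each trial. Our constructions show that cooling adds real power. Our lower bound shows that an obstruction nevertheless survives with three arms. It compares partition functions across instances and ends with the change of measure of Lai and Robbins (1985).

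## Cooled Policies for the Max K-Armed Bandit

We first fix the model and relate loss to allocation. We then treat two arms, and after that K arms.

### Assumptions on Payoffs and Policies

Arm $i$ has distribution function $\exp(-e^{-(z-b_i)})$. An *instance* has a unique largest location, which we label $b_1$. The *loss* $\ell(N)$ is the expected maximum of N trials of arm 1, minus the expected maximum of the policy's first N rewards. Let $M_N$ be the number of those N trials given to inferior arms. "Time $t$" means that $t$ trials are complete, and an arm's *count* is its number of trials so far.

A *cooled policy* consists of a measurable real function R on finite reward sequences and a deterministic sequence $0\le\beta_0\le\beta_1\le\cdots$ of finite inverse temperatures. At time $t$ it chooses arm $i$ with probability

$$p_i(t)=\frac{\exp(\beta_tR_i)}{\sum_{j=1}^K\exp(\beta_tR_j)},\tag{1}$$

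where $R_i$ is R applied to the rewards of arm $i$. Both R and $\beta$ may depend on K, but not on N. Cicirello and Smith's schedule is $\beta_t=e^{t+1}$.

**Fractional logarithms:** Let $\Lambda(x)=x$ for $x\le1$ and $\Lambda(x)=1+\Lambda(\ln x)$ for $x>1$, as in Clenshaw and Olver (1984). This is an increasing bijection of the real line. For real $r$, define

$$L_r(x)=\Lambda^{-1}(\Lambda(x)-r).$$

Then $L_r\circ L_s=L_{r+s}$. For large $x$, $L_1(x)=\ln x$ and $L_2(x)=\ln\ln x$. Since $\Lambda'(x)\to0$, taking two logarithms shows that for every $C>0$,

$$\Lambda(x^C)-\Lambda(x)\to0,\qquad\text{and hence}\qquad L_s(x)^C=o(L_r(x))\quad\text{if } s>r.\tag{2}$$

Thus, for $0<r<1$, $L_r(N)$ grows faster than every power of $\ln N$ and slower than every positive power of N. The *order* of a policy on an instance is

$$\rho=\sup\{r\ge0:\ \ell(N)=O(L_r(N)/N)\}.$$

Below, $c$ and $C$ are positive constants that may depend on the instance and on other fixed parameters.

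**Lemma 1** *For any policy, any $N\ge2$ and any $x>0$,*

$$\text{(a)}\ \ P(M_N\ge x)\le C\sqrt{N\ell(N)/x},\qquad\text{(b)}\ \ N\ell(N)\le C\,(1+\mathbb E[M_N]\ln N).$$

**Proof** Write the reward of trial $t$ as $b_{I_t}+\xi_t$, where $I_t$ is the chosen arm and $\xi_t$ is standard Gumbel, independent of $I_t$ and the past. Put $\Delta_i=b_1-b_i$ and $\xi^*=\max_{t\le N}\xi_t$. Then

$$\ell(N)=\mathbb E\big[\xi^*-\max_{t\le N}(\xi_t-\Delta_{I_t})\big],$$

and the integrand is nonnegative.

(a) Let $\Delta$ be the least positive gap, let $0<\delta\le1$, and set $u=\ln(N/\delta)$. Then $P(\xi^*>u)\le\delta$ and $P(\xi_t>u+\Delta)\ge\delta e^{-\Delta}/(2N)$. The events

$$\{I_t\ne1,\ \xi_t>u+\Delta,\ \xi_s\le u\text{ for all other }s\le N\}$$

are disjoint, and the integrand is at least $\Delta$ on each. By independence, the $t$-th event has probability at least $P(I_t\ne1,\ \xi^*\le u)\,P(\xi_t>u+\Delta)$. Summing over $t$ gives

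$$\ell(N)\ge\frac{c\,\delta x}{N}\big(P(M_N\ge x)-\delta\big).$$

Take $\delta=P(M_N\ge x)/2$, the claim being trivial if this is zero.

(b) The integrand is at most $\max_i\Delta_i$, and it vanishes unless $\xi^*$ occurs on an inferior arm. With $u=\ln(N/\ln N)$, that event has probability at most

$$P(\xi^*\le u)+\sum_tP(I_t\ne1)P(\xi_t>u)\le\frac{1+\mathbb E[M_N]\ln N}{N}.\qquad\blacksquare$$

We regard the successive rewards of an arm as a *tape* drawn in advance. The next lemma is the standard change of measure.

**Lemma 2** *Let $P$ and $P^*$ describe two bandits that differ only in the location of one arm S. For each $\delta>0$ there is a constant C with the following property. For every integer $T\ge1$, there is an event G, determined by the first T entries of S's tape, with $P(G)\ge1-\delta$ and*

$$P(G\cap F)\le e^{CT}P^*(F)$$

*for every event F of the form "S has count at most T at time N."*

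**Proof** Let G be the event that the log likelihood ratio of those T entries is at most $CT$. The log ratio of one entry is integrable, so Markov's inequality supplies C. The event F does not depend on later entries of the tape. ∎

**The benchmark:** If Z is Gumbel with location $b$, then $e^{-Z}$ is exponential with mean $e^{-b}$. Let $\hat b_n=-\ln(\frac1n\sum_{j\le n}e^{-Z_j})$, with $\hat b_0=0$. For a continuous strictly increasing function $g$, write $q_i=g(b_i)$ and call $\hat q_n=g(\hat b_n)$ the arm's *estimate*. For each $\varepsilon>0$, Chernoff's bound gives

$$P\big(|\hat q_n-q_i|>\varepsilon\text{ for some }n\ge m\big)\le Ce^{-cm}.\tag{3}$$

Forced sampling, in the manner of Robbins (1952), plays an arm with count below $\ln^2t$ if there is one, and otherwise plays the largest estimate. By (3) it has $\mathbb E M_N=O(\ln^2N)$. Its order is therefore at least 1 for every K.

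Conversely, a policy with positive order on all instances has order at most 1 on each. Otherwise Lemma 1(a) gives $T=o(\ln N)$ with $P(M_N\le T)\to1$. Raise one inferior arm above the best. Lemma 2 gives $P^*(M_N\ge N/2)\ge N^{-o(1)}$ on the new instance, contradicting Lemma 1(a). This is Lai and Robbins's argument, and it makes order 1 the benchmark.

### The Two-Armed Case

**Theorem 1** *The Two-Armed Cooling Theorem: Let $K=2$ and let $\omega(N)\to\infty$. There is a cooled policy such that, on every instance, $\ell(N)\le(\ln N)^{\omega(N)}/N$ for all sufficiently large N. In particular, a cooled policy can have order 1 on every two-armed instance.*

With two arms, the time minus the leader's count equals the other arm's count. We give the leader low scores on a block of counts placed just before a drop in temperature. If the other arm has been neglected, the leader reaches this block while the temperature is still high, and it gives away trials. Otherwise it arrives after the drop.

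**Proof** Choose nondecreasing integers $\kappa_k\to\infty$ with $4\le\kappa_k\le k+3$ and $\kappa_{k+1}^6=o(\inf_{N\ge k}\omega(N))$. Define

$$m_k=2^{(\kappa_1\cdots\kappa_k)^2},\qquad B_k=\kappa_k\ln m_k,\qquad N_k=2^{m_{k-2}}\quad(k\ge3).$$

Set $\beta_t=B_k$ for $N_k\le t<N_{k+1}$, and $\beta_t=0$ for $t<N_3$. For large $k$,

$$2m_k\le N_k,\qquad B_{k-1}\le\tfrac14\ln m_k,\qquad\log_2N_{k+1}\le m_k^{1/16}.\tag{4}$$

A count is a *checkpoint* if it is a power of two or lies in some block $[N_k-m_k,N_k]$. Take $g$ with values in $(0,1)$. An arm with count $n$ has score $\hat q_n$ if $n$ is a checkpoint, and score $n+2$ otherwise. Fix an instance, put $d=q_1-q_2$, and let $k$ be large.

**Both arms are explored.** Suppose that $N_k-m_k/2\le t<N_k$ and that one arm has count below $m_k/2$. The other arm is then at a checkpoint and has score below 1. All scores are positive, so by (4) the neglected arm is chosen with probability at least $m_k^{-1/4}/2$.

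Each count at time $N_k$ therefore stochastically dominates the smaller of $m_k/2$ and a $\mathrm{Bin}(m_k/2,\,m_k^{-1/4}/2)$ variable. It is at least $\sqrt{m_k}$, except with probability at most $\exp(-m_k^{3/4}/32)$. Let $G_k$ be the event that both estimates are within $d/4$ of their true values at all times from $N_k$ on. By (3) and (4),

$$P(G_k^c)\le Ce^{-c\sqrt{m_k}}=o(1/N_{k+1}).\tag{5}$$

**The inferior arm is contained.** Call a time in $[N_k,N_{k+1})$ *critical* if both estimates are within $d/4$ and arm 2's count is a power of two exceeding $m_{k+1}$. A *slip* is a choice of arm 2 at a critical time.

At a critical time, arm 1 has count $n<N_{k+1}-m_{k+1}$, so it has not reached the next block. Moreover $p_2(t)\le o_n\,p_1(t)$, where $o_n=e^{-B_kd/2}$ if $n$ is a checkpoint and $o_n=e^{-B_k(n+1)}$ otherwise.

There are at most $2m_k$ checkpoints below $N_{k+1}-m_{k+1}$, and arm 1 is chosen at most once at each count. From any stopping time, the conditional expected number of further slips is thus at most

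$$\sum_{n<N_{k+1}-m_{k+1}}o_n\le2m_k^{1-\kappa_kd/2}+2e^{-B_k}\le\tfrac14.$$

Given the history at time $N_k$, the number J of slips therefore satisfies $P(J\ge j)\le4^{-j}$, and so $\mathbb E\,2^J\le2$.

**The total.** Let $U_k$ be arm 2's count at time $N_k$, rounded up to a power of two. On $G_k$ we have $U_{k+1}\le2^J\max(U_k,2m_{k+1})$, and always $U_{k+1}\le N_{k+1}$. With (5), this gives

$$\mathbb EU_{k+1}\le2\,\mathbb EU_k+4m_{k+1}+1.$$

Since $m_{k+1}\ge4m_k$, it follows that $\mathbb EU_k=O(m_k)$. For $N_k\le N<N_{k+1}$ we obtain

$$\mathbb EM_N=O(m_{k+1})=O\big((\log_2N)^{\kappa_{k+1}^6}\big).$$

Lemma 1(b) and the choice of $\kappa_k$ give the stated loss. For $\omega(N)=\ln\ln N$, (2) shows that $(\ln N)^{\omega(N)}=O(L_r(N))$ for every $r<1$. ∎

### The Failure of Generalization to K Arms

Fix locations $\theta_0>\theta_1>\cdots>\theta_k$. For $1\le i\le k$, let the instance $\mathcal I_i$ have one arm at $\theta_{i-1}$ and K−1 arms at $\theta_i$. We call $\mathcal I_1,\dots,\mathcal I_k$ a *ladder*.

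**Theorem 2** *The Multiarmed Cooling Theorem: Let $K\ge3$ and $k\ge3$. On any ladder of k instances, every cooled policy has order at most $2/(k-2)$ on at least one instance.*

The policy may be designed with the ladder in mind. Already for $k=5$, some instance has order at most $2/3$, so its loss is not $O((\ln N)^C/N)$ for any C.

The proof finds the lowest score in a collection of tapes and shows that an arm holding this score can be starved of trials. We use the temperature at time $2n$ as the reference for an arm with count $n$. An arm holding at least half of the trials is never colder than its reference. An arm holding at most half is never hotter.

**Proof** Suppose that all $k$ orders exceed some $r>2/(k-2)$. By Lemma 1(a) and (2), on each $\mathcal I_i$ and for all large T,

$$P(M_{2T}\ge x)\le x^{-1/4}\qquad\text{whenever }x\ge L_r(T).\tag{6}$$

Let $T_1$ be an integer tending to infinity, and set $T_{i+1}=\lceil L_r(T_i)\rceil$. Then $\Lambda(T_i)=\Lambda(T_1)-(i-1)r+o(1)$. Since $(k-2)r>2$, each $i\in\{1,\dots,k\}$ has $(k-i-1)r>1$ or $(i-1)r>1$. So each $i$ satisfies at least one of the following:

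- **(A)** $i<k$ and $T_k=o(\ln T_{i+1})$.
- **(B)** $i>1$ and $T_k\le T_i=o(\ln T_1)$.

For each *level* $i=1,\dots,k$, draw K−1 independent tapes with location $\theta_i$. Write $R_X(n)$ for the score of the first $n$ entries of tape X. Let $y$ be the minimum of $R_X(n)$ over all levels $i$, all tapes X of level $i$, and all $0\le n<T_i$. For X of level $i$, define

$$w_X(n)=\exp\big(-\beta_{2n}(R_X(n)-y)\big),\qquad W_X=\sum_{n<T_i}w_X(n).\tag{7}$$

Each term of this sum is at most 1. For X of level $i<k$, the *run of X* is the policy played on X and the tapes of level $i+1$. It has the law of $\mathcal I_{i+1}$.

**Step 1: All the sums $W_X$ are small.** In the run of X, consider the event

$$A=\{M_t\le t/2\text{ for all }t\ge n_0\}\cap\{M_{2T_i}<T_{i+1}\}.$$

If $M_t>t/2$ for some $t\in[s,2s]$, then $M_{2s}\ge s/2$. Apply (6) and sum over $s=n_0,2n_0,4n_0,\dots$. This lets us fix $n_0$, independent of $T_1$, so that $P(A^c)\le1/(8kK)$ for all large $T_1$. By Markov's inequality and a union bound, there is an event H, determined by the tapes, with $P(H)\ge3/4$, on which $P(A\mid\text{tapes})\ge1/2$ in every run.

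Fix tapes in H. Let X have level $i<k$ and let Y have level $i+1$. In the run of X, let $n$ and $m$ be their counts at time $t$. Call $t$ *regular* if $n<T_i$, $m<T_{i+1}$ and $t\le2n$. Then $2m\le t\le2n$. By (1) and the monotonicity of $\beta$,

$$p_X(t)\,w_X(n)\le p_X(t)\,e^{-\beta_t(R_X(n)-y)}=p_Y(t)\,e^{-\beta_t(R_Y(m)-y)}\le p_Y(t)\,w_Y(m).$$

Sum over regular times and take expectations given the tapes. Since Y is chosen at most once at each count,

$$\sum_{n<T_i}w_X(n)\,P(X\text{ is chosen at count }n\text{ at a regular time}\mid\text{tapes})\le W_Y.$$

On A, arm X is chosen at every count $n\in[n_0,T_i)$, at a time $t\le2n<2T_i$, and this time is regular. Hence $W_X\le n_0+2W_Y$. Tapes of level $k$ have $W_X\le T_k$. On H, every tape therefore satisfies

$$W_X\le D:=2^k(T_k+n_0).\tag{8}$$

**Step 2: The lowest score can be starved.** Fix tapes in H. Suppose that $R_S(j)=y$, where S has level $i$ and $j<T_i$. Play the policy on S and the K−1 tapes of any other level $h$. Let F be the event that those K−1 arms receive $T_h$ trials in total before S receives trial number $j+1$. We claim that

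$$P(F\mid\text{tapes})\ge e^{-2D}.\tag{9}$$

Since $K\ge3$, we can pick two tapes Y and Z of level $h$. Writing $n_X(t)$ for counts, set

$$\Phi_t=\mathbf 1\{n_S(t)\le j\}\prod_{n<n_Y(t)}(1+w_Y(n))\prod_{n<n_Z(t)}(1+w_Z(n)).$$

Stop when $n_S=j+1$ or when the other arms have $T_h$ trials in total. This happens by time $j+T_h$.

If $n_S(t)<j$, the next trial cannot decrease $\Phi$. If $n_S(t)=j$, let U be whichever of Y and Z has the smaller count, and call that count $n$. Then $t\ge2n$, so

$$p_S(t)=p_U(t)\,e^{-\beta_t(R_U(n)-y)}\le p_U(t)\,w_U(n).$$

The next trial multiplies $\Phi$, in expectation, by at least $1-p_S(t)+p_U(t)w_U(n)\ge1$.

The stopped process is thus a submartingale starting at 1. Its final value is zero outside F and at most $e^{W_Y+W_Z}$ on F. With (8), this proves (9). This is the only step that needs a third arm.

**Step 3: No tape can hold the lowest score.** For each tape S, let $H_S$ be the event that H holds and $y$ is attained on S. Let $i$ be the level of S. We show that $P(H_S)\to0$.

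In case (A), take $h=i+1$, which gives the run of S. Since $j+T_{i+1}\le2T_i$, the event F implies $M_{2T_i}\ge T_{i+1}$. By (6) and (9),

$$P(H_S)\le e^{2D}\,T_{i+1}^{-1/4}\to0.$$

In case (B), take $h=1$. On F, arm S has count at most $T_i$ at time $T_1$. Raising the location of S to $\theta_0$ produces $\mathcal I_1$, where such a count implies $M_{2T_1}\ge T_1/2$. For any $\delta>0$, Lemma 2 with (6) and (9) gives

$$P(H_S)\le\delta+e^{2D+CT_i}(T_1/2)^{-1/4}=\delta+o(1).$$

The $k(K-1)$ events $H_S$ cover H. Hence $P(H)\to0$, contradicting $P(H)\ge3/4$. ∎

## An Exploration Strategy That Meets the Bound

We now show that the constant 2 cannot be lowered. The original exponential schedule suffices, and only the score changes.

**Theorem 3** *The Shared Double Exponential Theorem: Let $K\ge2$ and $0<\alpha<1/2$, and let $g:\mathbb R\to(-1,1-2\alpha)$ be continuous and strictly increasing. There is a cooled policy with $\beta_t=e^{t+1}$ whose order on every instance is at least*

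$$\min\{\alpha,\ g(b_1)-g(b_2)\},$$

*where $b_2$ is the second largest location.*

Give each arm a *due date* $\tau$ and the score $e^{-\tau-1}$. Its weight in (1) is then $\exp(e^{t-\tau})$. Overdue arms are served almost strictly by earliest due date, while arms that are not yet due have comparable weights.

Let $\mathrm{odd}(n)$ be the largest odd divisor of $n$. An untried arm has $\tau=0$. An arm with count $n\ge1$ and estimate $\hat q$ has

$$\tau=\begin{cases}L_{\hat q}(n)/2&\text{if }\hat q\ge0,\\ L_{-\alpha}(n)&\text{if }\hat q<0\text{ and }\mathrm{odd}(n)\le L_{1+\hat q}(n),\\ n/2&\text{otherwise.}\end{cases}\tag{10}$$

In the middle case we say that the arm is *resting*. Arms with positive estimates are separated by their due dates. Arms with negative estimates are separated by how often they rest. For small $\alpha$, each mechanism supplies almost one logarithm.

**Proof** For $n\ge1$ we have $L_{1-2\alpha}(n)/2\le\tau\le L_{-\alpha}(n)$. An arm that is not resting at time $t$ has $\tau\le t/2$.

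Say that an *upset* occurs at time $t$ if some arm has due date $\tau\le t/2$ and the chosen arm has due date at least $\tau+1$. Comparing weights, an upset has conditional probability at most $K\exp(-e^{t/2}/2)$.

**Every arm is explored.** Let $t$ be large, and suppose that some arm has count at most $\ln^2t$ at time $t$. Up to that time, its due date is at most $L_{-\alpha}(\ln^2t)\le t/4$. At some time in $[t/2,t)$, an arm with count at least $t/(3K)$ is chosen. By (2), the due date of that arm is at least

$$L_{1-2\alpha}\big(t/(3K)\big)/2\ge L_{-\alpha}(\ln^2t)+1.$$

So an upset occurs in $[t/2,t)$.

Fix $0<r<\min(\alpha,q_1-q_2)$, and choose $\varepsilon>0$ with $r+4\varepsilon<q_1-q_2$. Let $\sigma$ be the first time from which there are no upsets and all estimates stay within $\varepsilon$ of their true values. The preceding paragraph and (3) give $P(\sigma>t)=O(t^{-2})$. Hence $\mathbb E\sigma<\infty$.

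**Every inferior arm is contained.** Fix an arm $i\ne1$, let N be large, and put $m_0=\lceil L_r(N)\rceil$. For $m_0\le m\le N$, let $F_m$ be the event that $\sigma\le m$ and arm $i$ has count at least $2m$ at time N. We show that $P(F_m)=o(N^{-2})$, uniformly in $m$.

On $F_m$, arm $i$ is chosen at every count in $[m,2m)$, always at a time in $[m,N)$. If it is resting at such a count, its due date is at least $L_{r-\alpha}(N)>N+1$.

*Case 1: $q_1\ge\varepsilon$.* At times $t\in[\sigma,N)$, arm 1 has due date at most $\min\{t,L_{q_1-\varepsilon}(N)\}/2$. Consider arm $i$ at the power of two in $[m,2m)$. If its estimate is negative, it is resting. Otherwise its due date is at least

$$L_{q_i+\varepsilon}(m_0)/2\ge L_{q_1-3\varepsilon}(N)/2.$$

Either way, choosing it is an upset. So $F_m$ is empty for large N.

*Case 2: $q_1<\varepsilon$.* Then $q_i+\varepsilon<0$. On $F_m$, arm $i$ rests at every count in $[m,2m)$ whose odd part is at most $L_{1+q_i+\varepsilon}(m_0)$. This threshold is at most $m$, and each odd number up to $m$ is the odd part of an integer in $[m,2m)$. So arm $i$ rests at no fewer than

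$$V=\big\lfloor L_{1+q_1-3\varepsilon}(N)/2\big\rfloor$$

of these counts. Between times $\sigma$ and N, arm 1 rests at no more than

$$Q=(1+\log_2N)\,L_{1+q_1-\varepsilon}(N)$$

different counts. Since $q_1<\varepsilon$, (2) gives $Q=o(V)$ and $\ln N=o(V)$.

Call a trial at a time in $[m,N)$ a *contest* if arms 1 and $i$ are both resting, arm $i$ has count at least $m$, and one of these two arms is chosen. In a contest, arm $i$ has weight at most $e$ and arm 1 has weight at least 1. So arm 1 wins each contest with conditional probability at least $1/4$.

On $F_m$, whenever arm $i$ is chosen while resting at a count in $[m,2m)$, arm 1 is also resting, since otherwise there would be an upset. There are therefore at least V contests, and arm 1 wins at most Q of the first V. Hence

$$P(F_m)\le P\big(\mathrm{Bin}(V,1/4)\le Q\big)\le e^{-V/32}=o(N^{-2}).$$

**The total.** If no $F_m$ occurs, arm $i$ has count at most $2\max(\sigma,m_0)$ at time N. Thus $\mathbb EM_N=O(L_r(N))$. Since $r<1$, Lemma 1(b) and (2) show that the order is at least $r$. Let $r$ increase to $\min(\alpha,q_1-q_2)$. ∎

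**Corollary** *Let $K\ge3$.*

*(i) On every ladder of $k\ge3$ instances,*

$$\frac2{k+2}\ \le\ \sup_{\text{cooled policies}}\ \min_{1\le i\le k}\rho(\mathcal I_i)\ \le\ \frac2{k-2}.$$

*(ii) Let $1\le f(N)\le N$, and suppose that $\Lambda(N)-\Lambda(f(N))$ has a limit in $[0,\infty]$. Some cooled policy has loss $O(f(N)/N)$ on every instance if and only if this limit is 0.*

**Proof** (i) If $\alpha<2/(k+2)$, then $k\alpha<2-2\alpha$. We can therefore choose $g$ in Theorem 3 with $g(\theta_{i-1})-g(\theta_i)=\alpha$ for every $i$. The upper bound is Theorem 2.

(ii) If the limit is 0, then $f$ eventually exceeds each $L_r$ with $r>0$, and Theorem 3 gives positive order on every instance. If the limit is positive, the proposed bound would give a fixed positive order on all instances. Theorem 2 with large $k$ forbids this. ∎

## Conclusions

For unit-scale Gumbel arms, horizon-free Boltzmann exploration with a falling temperature can reach the benchmark order 1 with two arms, but not with three. With three or more arms, loss $O(e^{\sqrt{\ln N}}/N)$ is attainable on all instances, while loss $O(L_r(N)/N)$ is not, for any fixed $r>0$. The lower bound also applies to a policy that must handle any larger family containing these instances, such as all Gumbel or all generalized extreme value arms.

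The double exponential does appear in the answer, as a total. On a long ladder, the best common order times the number of instances tends to 2.

The results are asymptotic, and the two scores were built to locate the limit rather than for practical use. The lower bound does not cover policies that know the horizon, reheat, choose the temperature from the data, or let one arm's score depend on another arm's rewards. We have not determined whether the diverging exponent in Theorem 1 can be replaced by a constant.
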